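\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dee}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of recursive feasibility for continuous-time
model predictive control under local cost controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampled-data Model Predictive Control (MPC) without terminal costs or
constraints for constrained nonlinear systems in continuous time. Esterhuizen,
Worthmann and Streif proved a relaxed Lyapunov inequality on sublevel sets of the
finite-horizon value function. They assume existence of minimisers, a positive
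definite stage cost, local cost controllability, a consistency condition, and
explicit conditions on the time shift and the horizon. We give a short proof of
their theorem with the same hypotheses and constants. It rests on the observation
that the infinite-horizon value function, capped at the level under consideration,
satisfies the cost controllability bound globally. With a different horizon
condition and constant, the same argument gives the inequality and recursive
feasibility without the consistency condition.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\noindent A Model Predictive Control (MPC) scheme should stabilise the desired
equilibrium, and each optimisation problem it generates should be feasible.
Without terminal costs and constraints, both properties have to come from a
sufficiently long prediction horizon, see, e.g., \cite{GrunPann17}. The usual
hypothesis is cost controllability, a bound on the value function in terms of the
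stage cost. For horizon estimates based on a global bound of this kind, see
\cite{GrunPann10} in discrete time and \cite{Reble12,Wort14} in continuous time.

Under state constraints, however, the value function may be infinite, and one can
in general only expect a local bound. Boccia, Gr\"une and Worthmann
\cite{Boccia14} treated this case in discrete time. The continuous-time result is
due to Esterhuizen, Worthmann and Streif \cite[Theorem~1]{EWS}. Their proof
applies the optimality principle to the tails of an optimal trajectory, integrates
the resulting estimate to obtain a recursion over the sampling intervals, and
iterates it. It then finds a time in the last interval at which the state lies in
the controllability neighbourhood, and continues the trajectory from there.
The sharper discrete-time estimates in \cite{Koehler19,Koehler21} also establish
that the prediction enters such a neighbourhood. So does the recent analysis of a
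weighted-tail scheme in \cite{Perez26}, which builds on \cite{Limon06}.
A continuous-time result that assumes cost controllability on the whole sublevel
set is sketched in \cite[Theorem~1]{Coron19}.

In this paper, we prove \cite[Theorem~1]{EWS}, under its original assumptions,
without locating the predicted trajectory. For the level $C$, we work with the
capped value function $W=\min\{V_\infty,C\}$. Local cost controllability of
$V_\infty$ gives a \emph{global} bound on $W$, valid even at states where the
control problem is infeasible. One integration then bounds the cost of every
admissible control from below. This bound shows that $W<C$ after one MPC step.
Hence the cap is inactive, which gives feasibility and the Lyapunov decrease
together.

The ingredients have the following origins. The case distinction behind the bound
on $W$ is the one used for finite-horizon value functions in \cite{Boccia14,EWS}.
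The integration step is that of Reble and Allg\"ower \cite{Reble12} for globally
cost controllable systems; its discrete-time relative is the value iteration
estimate of Lincoln and Rantzer \cite{Lincoln06}. A capped function appears as a
terminal cost in the scheme of Hu and Linnemann \cite{Hu02}. Our contribution is
to cap $V_\infty$, in the analysis only, so that the global argument covers the
local, state-constrained problem.

Section~\ref{sec:setting} describes the system and the MPC scheme.
Section~\ref{sec:rec-stab} contains the proof, which uses no result from the
references, followed by the closed-loop consequences and a variant of the theorem.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion}
concludes.

\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm. The class
$\mathcal{K}_\infty$ consists of the increasing homeomorphisms of
$\mathbb{R}_{\geq0}$. Controls are elements of
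$L^\infty_{\mathrm{loc}}(\mathbb{R}_{\geq0},\mathbb{R}^m)$. We use the conventions
$\inf\emptyset=\infty$ and $C/\infty=0$.

\section{Problem setting}\label{sec:setting}

\noindent The setting is that of \cite{EWS}. The system and its constraints are
\begin{equation}\label{eq:system}
  \dot x(t)=f(x(t),u(t)),\qquad
  (x(t),u(t))\in\E\subseteq\mathbb{R}^n\times\mathbb{R}^m .
\end{equation}
Here $f$ is continuous and such that each initial state $x_0$ and control $u$
determine a unique maximal solution $x(\cdot;x_0,u)$. Put
$U(x):=\{u:(x,u)\in\E\}$ and $X:=\{x:U(x)\neq\emptyset\}$. For $\tau\geq0$, the
set $\U_\tau(x_0)$ of \emph{admissible} controls consists of those $u$ whose
solution exists and obeys the constraints on $[0,\tau]$. The set $\U_\infty(x_0)$
is defined in the same way with $[0,\infty)$.

Given a continuous stage cost
$\ell:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}_{\geq0}$, define, for
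$\tau\in[0,\infty]$ and $x_0\in X$,
\[
  J_\tau(x_0,u):=\int_0^\tau\ell(x(s;x_0,u),u(s))\dee s,\qquad
  V_\tau(x_0):=\inf_{u\in\U_\tau(x_0)}J_\tau(x_0,u).
\]
Since $\ell\geq0$, the value $V_\tau(x_0)$ is nondecreasing in
$\tau\in[0,\infty]$. We write $V_T^{-1}[0,C]:=\{x\in X:V_T(x)\leq C\}$ and
$\ell^\star(x):=\inf_{u\in U(x)}\ell(x,u)$. The stage cost is positive definite
w.r.t.\ the controlled equilibrium $\bar x\in X$ that is to be stabilised:
\begin{itemize}
\item[\textbf{(A1)}] There are $\underline\eta,\overline\eta\in\mathcal{K}_\infty$
with $\underline\eta(|x-\bar x|)\leq\ell^\star(x)\leq\overline\eta(|x-\bar x|)$
for all $x\in X$.
\end{itemize}

For a time shift $\delta>0$ and a horizon $T\geq\delta$, the MPC algorithm repeats
the following steps:
\begin{enumerate}
\item Measure the state $\hat x$.
\item Choose $u^\star\in\U_T(\hat x)$ with $J_T(\hat x,u^\star)=V_T(\hat x)$.
\item Apply $u^\star$ for $\delta$ time units, which leads to
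$\tilde x:=x(\delta;\hat x,u^\star)$.
\end{enumerate}
As in \cite{EWS}, we assume throughout that a minimiser exists whenever
$\U_T(\hat x)\neq\emptyset$. All results hold for every choice of minimiser. The
algorithm defines the sampled-data feedback
$\mu_{T,\delta}(t,\hat x):=u^\star(t)$, $t\in[0,\delta)$.

\begin{definition}
A set $\mathcal{S}\subseteq X$ is \emph{forward invariant} w.r.t.\
$\mu_{T,\delta}$ if $\U_T(\hat x)\neq\emptyset$ and $\tilde x\in\mathcal{S}$ for
every $\hat x\in\mathcal{S}$.
\end{definition}

From such a set, the algorithm can be continued indefinitely and respects the
constraints, i.e., it is \emph{recursively feasible}.

\section{Recursive feasibility and asymptotic stability}\label{sec:rec-stab}

\noindent Cost controllability is required only near the equilibrium.
\begin{itemize}
\item[\textbf{(A2)}] For some $\gamma>0$ and some neighbourhood $\N$ of $\bar x$,
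we have $V_\infty\leq\gamma\ell^\star$ on $\N\cap X$.
\end{itemize}
Fix a level $C>0$ and set
\begin{equation}\label{eq:constants}
  M:=\inf_{x\in X\setminus\N}\ell^\star(x),\qquad
  \beta:=\max\{C/M,\gamma\},\qquad
  W:=\min\{V_\infty,C\}.
\end{equation}
Assumption~A1 ensures $M>0$.

\begin{proposition}\label{prop:cap}
Under Assumptions~A1 and~A2, every $x_0\in X$ satisfies
\begin{align}
  W(x_0)&\leq\beta\ell^\star(x_0),\label{eq:global}\\
  (1-e^{-\tau/\beta})\,W(x_0)&\leq J_\tau(x_0,u)
  \qquad\forall\,\tau\in[0,\infty),\ u\in\U_\tau(x_0).\label{eq:cost}
\end{align}
\end{proposition}

\begin{proof}
On $\N\cap X$ we have $W\leq V_\infty\leq\gamma\ell^\star$, and on $X\setminus\N$
we have $W\leq C\leq(C/M)\ell^\star$. This proves~\eqref{eq:global}.

For $t\in[0,\tau]$, let $x(t):=x(t;x_0,u)$ and $j(t):=J_t(x_0,u)$. Following $u$
on $[0,t)$ and then any control in $\U_\infty(x(t))$ is admissible, so
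$V_\infty(x_0)\leq j(t)+V_\infty(x(t))$. Also $C\leq j(t)+C$. Taking the minimum
of these two inequalities and using~\eqref{eq:global} at $x(t)$ gives
\[
  W(x_0)\leq j(t)+W(x(t))\leq j(t)+\beta j'(t)
  \qquad\text{for a.e. }t\in[0,\tau].
\]
Thus the absolutely continuous function $e^{t/\beta}(W(x_0)-j(t))$ is
nonincreasing. Comparing its values at $0$ and $\tau$ yields~\eqref{eq:cost}.
\end{proof}

The last assumption is the \emph{consistency condition} of \cite{EWS}.
\begin{itemize}
\item[\textbf{(A3)}] For the given $T$ and $C$, there is $\bar C>0$ with
$\tau\ell^\star(x)\leq\bar C\,V_\tau(x)$ for all $\tau\in(0,T]$ and
$x\in V_T^{-1}[0,C]$.
\end{itemize}

We can now state and prove \cite[Theorem~1]{EWS}.\footnote{In the statement in the
arXiv version of \cite{EWS}, a bracket in the formula for $\alpha$ is misplaced.
The proof given there identifies $\alpha$ with the second term
of~\eqref{eq:condition}, as we do.}

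\begin{theorem}\label{thm:main}
Let $C>0$, let Assumptions~A1--A3 hold for system~\eqref{eq:system}, and let $M$
and $\beta$ be as in~\eqref{eq:constants}. Suppose that $\delta\in(0,\beta)$ and
$T=N\delta$, $N\in\mathbb{N}$, satisfy
\begin{equation}\label{eq:condition}
  \max\left\{\frac{C}{M\delta},\ \bar C\Big(\frac\beta\delta\Big)^2\right\}
  \Big(\frac{\beta}{\beta+\delta}\Big)^{N-1}<1 .
\end{equation}
Put $\alpha:=\bar C(\beta/\delta)^2\big(\beta/(\beta+\delta)\big)^{N-1}<1$. Then
every $\hat x\in V_T^{-1}[0,C]$ and its MPC successor $\tilde x$ satisfy the
relaxed Lyapunov inequality
\begin{equation}\label{eq:lyapunov}
  V_T(\tilde x)\leq V_T(\hat x)
  -(1-\alpha)\int_0^\delta\ell(x(s;\hat x,u^\star),u^\star(s))\dee s .
\end{equation}
\end{theorem}

\begin{proof}
Write $v:=V_T(\hat x)$, $a:=J_\delta(\hat x,u^\star)$ and
$q:=e^{-(T-\delta)/\beta}$. Since $v\leq C$ and $v\leq V_\infty(\hat x)$, we have
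$a\leq v\leq W(\hat x)$. If $a=0$, then A1 and continuity force the trajectory to
equal $\bar x$ on $[0,\delta]$, so $\tilde x=\hat x$ and \eqref{eq:lyapunov}
holds.

Let $a>0$. From \eqref{eq:global}, A3 and $V_\delta(\hat x)\leq a$, we get
$v\leq\beta\ell^\star(\hat x)\leq\bar C(\beta/\delta)\,a$. As
$e^{-\delta/\beta}\leq\beta/(\beta+\delta)$ and $\beta/\delta>1$, it follows that
\begin{equation}\label{eq:small}
  qv\leq\alpha a,\qquad\text{and in particular}\quad q\leq\alpha<1 .
\end{equation}
The control $u^\star(\delta+\cdot)$ belongs to $\U_{T-\delta}(\tilde x)$ and has
cost $v-a$. Hence \eqref{eq:cost} and \eqref{eq:small} give
\[
  (1-q)\,W(\tilde x)\leq v-a\leq(1-q)\,v-(1-\alpha)\,a .
\]
Dividing by $1-q\in(0,1)$, we obtain $W(\tilde x)\leq v-(1-\alpha)a<C$. Therefore
$W(\tilde x)=V_\infty(\tilde x)\geq V_T(\tilde x)$, which
proves~\eqref{eq:lyapunov}.
\end{proof}

\begin{remark}
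Optimality of $u^\star$ enters only through the identity
$J_T(\hat x,u^\star)=V_T(\hat x)$; optimality of its tails is not used. Nor is the
first term of~\eqref{eq:condition}, which serves in \cite{EWS} to bring the
prediction into~$\N$.
\end{remark}

For completeness, we derive the closed-loop properties, including the behaviour
between sampling instants.

\begin{corollary}\label{cor:stability}
Under the hypotheses of Theorem~\ref{thm:main}, the set
$\mathcal{S}:=V_T^{-1}[0,C]$ is forward invariant w.r.t.\ $\mu_{T,\delta}$ and is
a neighbourhood of $\bar x$ in $X$. Moreover, $\bar x$ is asymptotically stable
for the MPC closed loop, and its domain of attraction contains~$\mathcal{S}$.
\end{corollary}

\begin{proof}
Invariance follows from~\eqref{eq:lyapunov}. The set $\mathcal{S}$ contains every
$x\in X$ with $W(x)<C$. By \eqref{eq:global} and A1, it thus contains every
$x\in X$ close to $\bar x$. If $N=1$, then $q=1$, so \eqref{eq:small} excludes
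$a>0$, and every closed-loop solution starting in $\mathcal{S}$ is identically
$\bar x$. We may therefore assume $q<1$.

Let $x(\cdot)$ be a closed-loop solution from $x_0\in\mathcal{S}$, and put
$p:=e^{-\delta/\beta}$. In each MPC step, \eqref{eq:cost} with $\tau=\delta$ gives
\begin{equation}\label{eq:first}
  a\geq(1-p)\,W(\hat x)\geq(1-p)\,v .
\end{equation}
With $\rho:=1-(1-\alpha)(1-p)\in(0,1)$, inequalities \eqref{eq:lyapunov} and
\eqref{eq:global} and A1 now yield
\[
  V_T(x(k\delta))\leq\rho^kV_T(x_0)\leq\rho^k\beta\,\overline\eta(|x_0-\bar x|),
  \qquad k=0,1,\dots
\]
Let $t\in[k\delta,(k+1)\delta]$. The remainder of the minimiser computed at time
$k\delta$ is admissible from $x(t)$ for $T-\delta$ time units, at cost at most
$V_T(x(k\delta))$. By~\eqref{eq:cost},
\[
  W(x(t))\leq r_k:=\frac{\rho^k\beta\,\overline\eta(|x_0-\bar x|)}{1-q}.
\]
If $r_k<C$, then $V_\infty(x(t))\leq r_k$. In that case $x(t)\in\mathcal{S}$, and
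A1 and A3 give $\delta\,\underline\eta(|x(t)-\bar x|)\leq\bar C r_k$. Stability
follows because $r_k\leq r_0$ and $r_0\to0$ as $x_0\to\bar x$. Convergence follows
because $r_k\to0$ as $k\to\infty$.
\end{proof}

Inequality~\eqref{eq:first} needs only A1 and A2, and it can replace A3 in the
proof of Theorem~\ref{thm:main}. The resulting constant is that of the global
estimate in \cite{Reble12}, evaluated for the constant growth bound~$\beta$.

\begin{theorem}\label{thm:variant}
Let $C>0$, let Assumptions~A1 and~A2 hold, and let $\beta$ be as
in~\eqref{eq:constants}. Suppose that $0<\delta<T$ and
\begin{equation}\label{eq:condition2}
  e^{-\delta/\beta}+e^{-(T-\delta)/\beta}<1 .
\end{equation}
Then \eqref{eq:lyapunov} holds for all $\hat x\in V_T^{-1}[0,C]$ with
\[
  \alpha:=\frac{1}{(e^{\delta/\beta}-1)(e^{(T-\delta)/\beta}-1)}<1 .
\]
In particular, $V_T^{-1}[0,C]$ is forward invariant w.r.t.\ $\mu_{T,\delta}$.
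\end{theorem}

\begin{proof}
With $v,a,p,q$ as above, we have $\alpha=\frac{pq}{(1-p)(1-q)}$, which is less
than $1$ because $p+q<1$. The case $a=0$ is as in Theorem~\ref{thm:main}, so let
$a>0$. By \eqref{eq:first}, $v-a\leq\frac{p}{1-p}\,a$. Applying \eqref{eq:cost} to
$u^\star(\delta+\cdot)$ therefore gives
\[
  W(\tilde x)\leq\frac{v-a}{1-q}=v-a+\frac{q}{1-q}\,(v-a)\leq v-(1-\alpha)a<C .
\]
Hence $W(\tilde x)=V_\infty(\tilde x)\geq V_T(\tilde x)$, and \eqref{eq:lyapunov}
follows.
\end{proof}

We do not claim asymptotic stability without A3. The proof of
Corollary~\ref{cor:stability} uses that assumption to pass from a small value to a
small distance from~$\bar x$.

\section{Example}\label{sec:example}

\noindent Take the system $\dot x=x+u$ with $|x|\leq2$ and $|u|\leq1$ from
\cite[Example~1]{EWS}, and let $\ell(x,u)=x^2+u^2$ and $\bar x=0$. On
$\N=[-\frac12,\frac12]$, the feedback $u=-2x$ is admissible and has cost
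$\frac52x_0^2$. Thus A2 holds with $\gamma=\frac52$, and $M=\frac14$. For $C=1$ we
get $\beta=4$.

The cap cannot be omitted from Proposition~\ref{prop:cap}. Every admissible
trajectory from $x_0=1$ stays in $[1,2]$, so $V_\infty(1)=\infty$. Yet
$\ell^\star(1)=1$, and the admissible control $u\equiv-1$ has
$J_\tau(1,u)=2\tau$. Both \eqref{eq:global} and \eqref{eq:cost} therefore fail
with $V_\infty$ in place of~$W$.

To compare the two horizon conditions for these constants, let $\delta=1$ and
$T=N$. Condition~\eqref{eq:condition2} holds for all $N\geq8$. On the other hand,
A3 with $\tau=T$ and $x=\frac12$ forces $\bar C\geq T/\gamma=2N/5$. The left-hand
side of \eqref{eq:condition} is then at least $6.4\,N\,(0.8)^{N-1}$, so that
condition requires $N\geq24$.

\section{Conclusion}\label{sec:conclusion}

\noindent Capping the infinite-horizon value function turns local cost
controllability into a global bound. The relaxed Lyapunov inequality of
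\cite{EWS}, with its original assumptions and constants, then follows from one
scalar differential inequality. Under Assumptions~A1 and~A2 and existence of
minimisers, the same estimate shows that condition~\eqref{eq:condition2} suffices
for recursive feasibility on the sublevel set.

\end{document}
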